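# Ski Rental with Distributional Predictions and Validation Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Cui and Dinitz showed that a skier with a predicted distribution for the length of the season can guarantee additive loss $O(\min(\sqrt b\max(\eta,1),\,b\log b))$. Here $b$ is the cost of buying and $\eta$ is the unknown Earth Mover's error of the prediction. We ask how far this can be improved if the prediction can be checked against $n$ samples from the true distribution. We prove a lower bound for every $n\ge1$, every $\eta\ge1$ and every consistency level, and give an algorithm that matches it up to an absolute constant factor.

The two terms of their bound respond to samples very differently. The robustness $b\log b$ falls to $O(b)$ after $\Theta(\log b)$ samples. The loss $\sqrt b$ at $\eta=1$ cannot be improved even with $\sqrt b\log b$ samples. Past that point a cube-root rate appears: with $n=b$ the optimal loss at $\eta=1$ is $\Theta((b\log b)^{1/3})$, although the prediction alone and the samples alone each give $\Theta(\sqrt b)$. We also show that, for $n\le b$, not knowing $\eta$ costs a factor of $\Theta((\sqrt b/n)^{1/3}+\sqrt{\log b})$.

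## 1 Introduction

An algorithm with predictions has to act on advice without knowing whether the advice is good. It should lose little when the advice is right (*consistency*), lose a bounded amount when the advice is wrong (*robustness*), and degrade gradually in between.

Ski rental is the standard test case. A skier rents for $1$ per day or buys once for $b$, and does not know how long the season will last. Cui and Dinitz [6] let the length be drawn from a distribution $p$ and give the skier a prediction $\hat p$ at unknown Earth Mover's distance $\eta$ from $p$. Their algorithm loses $O(\min(\sqrt b\max(\eta,1),\,b\log b))$ against the best policy for $p$. They also prove that the factor $\sqrt b$ is necessary, and that consistency $O(\sqrt b)$ forces robustness $\Omega(b\log b)$.

These lower bounds assume that the skier has no evidence about the prediction. Someone handed a model of unknown quality would normally test it on held-out data, which here means a few past seasons drawn from $p$. So it is natural to ask how much data is needed to beat each lower bound, and what replaces it afterwards.

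One might expect the samples only to decide between following the prediction and learning from scratch. In fact the two sources can be combined to do polynomially better than either. A prediction with small Earth Mover's error is reliable at long time scales but can misplace mass locally, while sampling noise is smallest on short intervals. We determine how much can be gained, including all logarithmic factors.

## 2 Our results and contributions

### 2.1 Problem setup and definitions

The buying cost is an integer $b\ge2$, and the season length $T$ has distribution $p$ on $[N]$. The policy $A_K$ rents on the first $K$ days and buys if the season continues. Its expected cost is $\mathbb E\min(T,K)+b\Pr[T>K]$, and $A_N$ never buys. We write $OPT_p$ for the cheapest policy.

An algorithm knows $b$ and $N$. It receives a distribution $\hat p$ on $[N]$ and $n\ge1$ independent samples $T_1,\dots,T_n$ from $p$. It then picks a policy, possibly at random, for a fresh season. Its cost $c(ALG_p)$ is averaged over the samples as well.

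**Loss curves.** The *loss curve* of an algorithm is
$$f(\eta)=\sup\{c(ALG_p)-c(OPT_p)\ :\ EMD(\hat p,p)\le\eta\},$$
where the supremum is over $N$, $\hat p$ and $p$. Its consistency is $f(0)$ and its robustness is $f(\infty)$. All constants hidden by $O$, $\Omega$ and $\Theta$ are absolute.

### 2.2 Our results

Fix a target consistency $C\in(0,b]$ and put
$$\Gamma=\ln\Big(e+\frac{b}{nC}\Big),\qquad \Lambda=\ln\Big(e+\frac{b^2}{nC^2}\Big).$$
Define $\Phi_C(\eta)=C+F_1+F_2+F_3$, where
$$F_1=\min\Big\{b,\ \frac{b\eta}{C},\ \frac{b\,\Gamma}{n\ln\big(e+b\Gamma^2/(n^2\eta)\big)}\Big\},$$
$$F_2=\min\Big\{\sqrt{b\eta},\ \Big(\frac{b^2\eta\Lambda}{n}\Big)^{1/3},\ b\sqrt{\frac\Lambda n}\Big\},\qquad F_3=\min\Big\{\eta,\ \frac{b\Lambda}{n}\Big\},$$
and $\Phi_C(0)=C$. The three terms correspond to three ways a prediction can be wrong:

- $F_1$: some seasons end just after the planned purchase.
- $F_2$: there is a better time to buy that the prediction does not show.
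- $F_3$: very long seasons are predicted to be rare but are common.

**Main upper bound.**

**Theorem 1.** *For every $b$, $n$ and $C\in(0,b]$, there is a deterministic algorithm with $f(\eta)\le O(\Phi_C(\eta))$ for all $\eta\ge0$.*

With $C=\sqrt b$ this is, up to constants, never worse than the bound of [6]. With $n=b$ and $C=1$ the loss is $O(1+\min\{(b\eta\log b)^{1/3},\sqrt{b\log b}\})$.

**Lower bounds.** Our main result is that no part of this curve can be improved.

**Theorem 2.** *Let $C\in(0,b]$. Every deterministic or randomized algorithm with $f(0)\le C$ has $C+f(\eta)\ge\Omega(\Phi_C(\eta))$ for every $\eta\ge1$.*

Take any algorithm with $0<f(0)\le b$ and set $C=f(0)$. The algorithm of Theorem 1 is then at least as good, up to a constant factor, at $\eta=0$ and at every $\eta\ge1$ simultaneously. So the curves $\Phi_C$ form the whole Pareto frontier on this range. We do not claim tightness for $0<\eta<1$.

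**Consequences.** The first consequence concerns algorithms that are told $\eta$.

**Corollary 3.** *For $\eta\ge1$, the infimum of $f(\eta)$ over all algorithms is $\Theta(M(\eta))$, where*
$$M(\eta)=\min\Big\{\sqrt{b\eta},\ \Big(\frac{b^2\eta}{n}\ln\Big(e+\frac{b^2}{n\eta^2}\Big)\Big)^{1/3},\ \frac b{\sqrt n}\Big\}.$$

In particular $M(1)=\Theta(\sqrt b)$ for all $n\le\sqrt b\ln b$. So the lower bound of [6, Theorem 5] survives that many samples, and it fails once $n=\omega(\sqrt b\log b)$. At $n=b$ we get $M(1)=\Theta((b\log b)^{1/3})$, while an algorithm that ignores the prediction loses $\Omega(b/\sqrt n)=\Omega(\sqrt b)$.

**Corollary 4.** *For $0<C\le b/\sqrt n$, the best robustness compatible with consistency $C$ is $\Theta\big(b\sqrt{\Lambda/n}+b\Lambda/n\big)$.*

The case $n=1$ contains [6, Theorem 6], since an algorithm may ignore its sample. Consistency $O(\sqrt b)$ and robustness $O(b)$ are compatible exactly when $n=\Omega(\log b)$.

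Finally, we compare known and unknown prediction quality.

**Corollary 5.** *For $1\le n\le b$,*
$$\inf_{ALG}\ \sup_{\eta\ge1}\ \frac{f(\eta)}{M(\eta)}=\Theta\Big(\big(\sqrt b/n\big)^{1/3}+\sqrt{\log b}\Big).$$

The corollaries are derived in Appendix B.

### 2.3 Related work

Ski rental with point predictions was introduced by Purohit, Svitkina and Kumar [14]. Benomar and Perchet [1] study how consistency trades off against sensitivity to error in that setting. Kim and Fan [10] use distributional advice, but measure a competitive ratio against the optimum in hindsight.

The closest work is [6]. We use its model, its idea of truncating the predicted optimal policy, and a variant of its geometric hard instance. Besbes, Ma and Mouchtaki [2] obtain the rate $\sqrt{b\eta}$ for known $\eta$ by delaying the purchase, and ask what is possible when $\eta$ is unknown. Their data come from perturbed distributions and so play the role of $\hat p$. In their framework, Feng [9] proves a tradeoff for pricing that resembles our term $b\eta/C$. Diakonikolas et al. [7] study ski rental with samples alone, and we claim no novelty for the sample-only rate $b/\sqrt n$.

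Untrusted advice has been combined with samples in distribution learning [3], and Wasserstein-close data sources have been combined in robust optimization [15]. We know of no earlier loss bounds for ski rental that use both a distributional prediction and samples.

Two of our tools come from statistics. The principle that doing unusually well at one distribution costs a logarithm elsewhere appears in Bickel [4] and Brown and Low [5]. Optimizing over a multiscale confidence set follows Nemirovski [12], and our weighting of the scales is in the spirit of Dümbgen and Spokoiny [8].

## 3 Main algorithm

This section proves Theorem 1. From now on we measure time and money in units of $b$, so buying costs $1$ and a day has length $1/b$. Put
$$\gamma=\frac Cb,\quad \varepsilon=\frac\eta b,\quad \sigma=\frac\Gamma n,\quad \tau=\frac\Lambda n,\quad \theta=\min(\tau,1),\quad \kappa=\sqrt\tau+\tau .$$
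Then $1/n\le\sigma\le\tau$, and the terms $\phi_i=F_i/b$ are
$$\phi_1=\min\Big\{1,\frac\varepsilon\gamma,\frac{\sigma}{\ln(e+\sigma^2/\varepsilon)}\Big\},\quad \phi_2=\min\{\sqrt\varepsilon,(\varepsilon\tau)^{1/3},\sqrt\tau\},\quad \phi_3=\min\{\varepsilon,\tau\}.$$
We record two inequalities:
$$\sqrt\tau\,e^{-\Lambda}\le\gamma, \tag{1}$$
$$\frac{\sigma}{\ln(e+\sigma^2/\varepsilon)}\ge\frac1{4n}\quad\text{if }\varepsilon\ge\gamma^2. \tag{2}$$
The first follows from $e^{-\Lambda/2}\le\gamma\sqrt n$ and $\sqrt\Lambda\le e^{\Lambda/2}$. The second follows from $\sigma/\gamma\le\Gamma e^\Gamma$ and $e+\Gamma^2e^{2\Gamma}\le e^{4\Gamma}$.

For a distribution $q$ and a real threshold $x\ge0$, write
$$Q_q(x)=q((x,\infty)),\quad S_q(x)=\int_0^xQ_q,\quad c_q(x)=S_q(x)+Q_q(x),\quad V_q=\min_xc_q(x)\le1 .$$
The cost $c_q$ is nondecreasing between consecutive support points. So real thresholds can be rounded down to whole days at no cost, and $V_q$ is the cost of the optimal policy. The rescaled Earth Mover's distance is $W(p,q)=\int_0^\infty|Q_p-Q_q|$. We write $\mathrm{diff}(x)=c_p(x)-V_p\ge0$. Since $\Phi_C$ is nondecreasing, in this section we may take $\varepsilon=W(\hat p,p)$.

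The algorithm needs three definitions.

*Truncation.* For $\delta\in(0,1]$, let $x_\delta(q)$ be the smaller of the first optimal threshold for $q$ and the first $x$ with $Q_q(x)\le\delta$.

*A multiscale metric.* Let $\bar p$ be the empirical distribution of the samples. With $I$ ranging over all intervals and $j$ over the nonnegative integers, define
$$\rho(p,q)=\sup_{I,\,j}\ \sqrt{\frac n{\Lambda+j}}\ \Big|\sqrt{p(I)+2^{-j}}-\sqrt{q(I)+2^{-j}}\Big| .$$

*Sample quotas.* Let $\mathcal D=\{\theta2^{-i}:i\ge0\}\cap[\gamma,\infty)$ and
$$k(d)=\Big\lceil 40\Big(nd+\frac{\Gamma}{\ln(e+\sigma/d)}\Big)\Big\rceil .$$

> **Algorithm 1: Main algorithm**
>
> 1. Let $\tilde p$ minimize $W(q,\hat p)$ over the distributions $q$ on the $N$ days with $\rho(q,\bar p)\le10$. Set $X_2=x_\theta(\tilde p)$.
> 2. If $\gamma>\theta$, return $X_2$.
> 3. Set $x_0=x_\gamma(\hat p)$. Let $D\ge\gamma$ be the least number such that, for every $d\in\mathcal D$, fewer than $k(d)$ samples lie in $(x_0+D,\,x_0+d]$. Set $X_1=x_0+D$.
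> 4. Return $X_1$ if both $W(\tilde p,\hat p)\le\theta^2$ (the *distance test*) and $S_{\bar p}(x_0)\le S_{\hat p}(x_0)+6\kappa$ (the *rent test*). Otherwise return $X_2$.

Note that $D\le\theta$, because all the intervals in step 3 are empty when $D=\theta$. The threshold $X_1$ is the rule of [6] with a delay chosen by the data: it waits out any cluster of samples that follows the predicted buying time. The threshold $X_2$ is computed from the smallest repair of the prediction that agrees with the samples.

We start with some basic facts. Part (a) is [6, Lemma 7], and part (b) is a continuous form of the truncation argument in [6, Section 3].

**Lemma 6.** *Let $p,q$ be distributions, $w=W(p,q)$ and $d>0$.*

*(a) $Q_p(x+d)\le Q_q(x)+w/d$ for all $x\ge0$.*

*(b) Let $x=x_\delta(q)$. Then $S_q(x)\le1$, $c_q(x)\le V_q+\delta$ and $q((x,x+d])\le d+\delta$. Also $Q_q(t)\le e^{1-t}$ for $t\le x$, and $x\le\ln(e/\delta)$.*

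*(c) $|V_p-V_q|\le3\sqrt w$.*

*Proof.* For (a), integrate $Q_p(x+d)-Q_q(x)\le Q_p(t)-Q_q(t)$ over $t\in[x,x+d]$.

For (b), let $K\ge x$ be the first optimal threshold. We have $S_q(x)\le S_q(K)\le V_q$, and either $x=K$ or $Q_q(x)\le\delta$. This gives the first two claims. The third follows from $V_q\le c_q(x+d)\le c_q(x)+d-q((x,x+d])$.

Now let $R(t)=\int_t^KQ_q$ for $t\le K$. From $c_q(K)\le c_q(t)$ we get $R(t)\le Q_q(t)$. Thus $R'\le-R$ almost everywhere, and $R(t)\le e^{-t}$. For $1\le t\le K$ this gives $Q_q(t)\le R(t-1)\le e^{1-t}$, and for $t<1$ that bound is trivial. Since $Q_q(t)>\delta$ for $t<x$, it follows that $x\le\ln(e/\delta)$.

For (c) we may assume $0<w\le1$. By (a), $V_p\le c_p(K+\sqrt w)\le c_q(K)+w+2\sqrt w$. The other direction is symmetric. ∎

The next lemma analyzes $X_1$ when the error is small.

**Lemma 7.** *If $\gamma\le\theta$ and $\varepsilon\le\theta^2$, then $\mathbb E\,\mathrm{diff}(X_1)=O(\gamma+\sqrt\varepsilon+\phi_1)$.*

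*Proof.* Let $s=\max(\gamma,\sqrt\varepsilon)\le\theta$ and $Z=Q_p(X_1)-Q_{\hat p}(x_0)$. We have $c_p(X_1)\le c_{\hat p}(x_0)+\varepsilon+D+Z$. So Lemma 6(b) and (c) give $\mathrm{diff}(X_1)\le5s+D+Z$.

We first bound $\mathbb ED$. Call $d\in\mathcal D$ *crowded* if $d>s$ and at least $k(d)$ samples lie in $(x_0+s,x_0+d]$. Then $D$ is at most the largest crowded $d$, or at most $s$ if there is none. For $d>s$, two uses of Lemma 6(a) and one of Lemma 6(b) give
$$p((x_0+s,x_0+d])\le\hat p((x_0,x_0+d+s])+2\varepsilon/s\le5d .$$
So $d$ is crowded with probability at most $(5end/k(d))^{k(d)}$. Put $r=\sigma/d$. Since $\ln(e+r)\le\sqrt{e+r}$,
$$\frac{k(d)}{5end}\ge\frac8e\Big(1+\frac r{\ln(e+r)}\Big)\ge\frac8e\cdot\frac{1+r}{\sqrt{e+r}}\ge\sqrt{e+r}.$$
The probability is therefore at most $(e+r)^{-k(d)/2}\le e^{-nd-\Gamma}$. Summing over the dyadic scales and using $e^{-\Gamma}\le n\gamma$,
$$\mathbb ED\le s+\frac{e^{-\Gamma}}n\sum_{d\in\mathcal D}nd\,e^{-nd}=O(s).$$

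We now bound $\mathbb EZ$. Since $D\ge\gamma$, Lemma 6(a) gives $Z\le\min(1,\varepsilon/\gamma)$. This suffices if $\varepsilon\le\gamma^2$, so assume $s=\sqrt\varepsilon>\gamma$. Choose $d\in\mathcal D\cap[s,2s)$. By Lemma 6(a),
$$Z\le p((X_1,x_0+d])+s.$$

Draw one more sample $T_{n+1}$. Call $i\in[n+1]$ *special* if $T_i\le x_0+d$ and at most $k(d)$ of the $n+1$ samples lie in $[T_i,x_0+d]$. By considering the special index with smallest $T_i$, we see that at most $k(d)$ indices are special. If $T_{n+1}\in(X_1,x_0+d]$, then $n+1$ is special by the definition of $D$. Symmetry now gives
$$\mathbb E\,p((X_1,x_0+d])\le\frac{k(d)}{n+1}=O\Big(s+\frac1n+\frac\sigma{\ln(e+\sigma/d)}\Big)=O\Big(s+\frac{\sigma}{\ln(e+\sigma^2/\varepsilon)}\Big).$$
The last step uses (2) and $d<2\sqrt\varepsilon$. Together with $Z\le\min(1,\varepsilon/\gamma)$, this gives $\mathbb EZ=O(s+\phi_1)$. ∎

The rent test guards against renting for much longer than predicted. Let $\Delta=\max(0,S_p(x_0)-S_{\hat p}(x_0))$. This number is not random, and $\Delta\le\varepsilon$.

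**Lemma 8.** *Suppose $\gamma\le\theta$. The rent test fails with probability at most $e^{-\Lambda}+\varepsilon/\kappa$, and $\Delta\cdot\Pr[\text{it passes}]=O(\phi_2+\phi_3)$.*

*Proof.* Independently for each $i$, couple $T_i$ with $\hat T_i\sim\hat p$ so that $\mathbb E|T_i-\hat T_i|=\varepsilon$. Let $U_i=\min(\hat T_i,x_0)$, which has mean $S_{\hat p}(x_0)$. By Lemma 6(b), $\mathbb EU_i^k\le e\,k!$. Hence $\mathbb Ee^{\xi U_i}\le\exp(\xi\,\mathbb EU_i+6\xi^2)$ for $0\le\xi\le1/2$.

Taking $\xi=\sqrt\theta/2$, the average of the $U_i$ exceeds its mean by $5\kappa$ with probability at most $\exp(n(6\xi^2-5\kappa\xi))\le e^{-\Lambda}$. By Markov's inequality, the average of $|T_i-\hat T_i|$ exceeds $\kappa$ with probability at most $\varepsilon/\kappa$. If neither happens, the test passes.

For the second claim, suppose that $\Delta>12\kappa$. Since $n\gamma\le\Lambda$, we have $e^\Lambda\ge1/(\Lambda\gamma)$, and so $x_0\le\ln(e/\gamma)\le2\Lambda$. The variance of $\min(T_i,x_0)$ is thus at most $x_0S_p(x_0)\le2\Lambda(1+\Delta)$. Passing requires $S_{\bar p}(x_0)\le S_p(x_0)-\Delta/2$. By Chebyshev's inequality,
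$$\Delta\Pr[\text{pass}]\le8\tau(1+1/\Delta)\le8\kappa .$$

So in all cases $\Delta\Pr[\text{pass}]\le12\min(\varepsilon,\kappa)$. If $\tau\ge1$, this is at most $24\phi_3$. If $\tau\le1$, it is at most $24\min(\varepsilon,\sqrt\tau)\le24\phi_2$. ∎

We turn to $X_2$. Let $Y=\max(1,\rho(p,\bar p)/10)$, so that $Y=1$ exactly when $p$ is feasible in step 1. The following is proved in Appendix A.

**Lemma 9.** $\mathbb E[Y^2\mathbf 1_{Y>1}]\le14e^{-2\Lambda}$.

The cube root comes from the next lemma, which uses closeness in $W$ and in $\rho$ together.

**Lemma 10.** *Let $\tau\le1$, $y\ge1$, $\rho(p,q)\le20y$ and $w=W(p,q)$. Put*
$$\mathcal E=y^2\big(\gamma+\tau+\min\{(w\tau)^{1/3},\sqrt\tau\}\big).$$

*(a) $|p(I)-q(I)|\le O(y^2)\big(\sqrt{\tau q(I)}+\tau+\gamma\big)$ for every interval $I$.*

*(b) If $q((x,x+d])\le d+5\tau$ for all $d>0$, then $|Q_p(x)-Q_q(x)|=O(\mathcal E)$.*

*(c) $|V_p-V_q|=O(\mathcal E)$ and $c_p(x_\tau(q))-V_p=O(\mathcal E)$.*

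*Proof.* With $z_j=20y\sqrt{(\Lambda+j)/n}$, the definition of $\rho$ gives
$$|p(I)-q(I)|\le z_j\Big(2\sqrt{q(I)+2^{-j}}+z_j\Big). \tag{3}$$
For (a), take $j=\lceil3\Lambda\rceil$. Then $z_j=O(y\sqrt\tau)$ and $2^{-j/2}\le e^{-\Lambda}$, and we apply (1).

For (b), we may assume $w>0$. For any $d>0$, some $t\in[x,x+d]$ has $|Q_p(t)-Q_q(t)|\le w/d$. Applying (a) to $(x,t]$,
$$|Q_p(x)-Q_q(x)|\le w/d+O(y^2)\big(\sqrt{\tau d}+\tau+\gamma\big).$$
The choice $d=(w^2/\tau)^{1/3}$ makes both $w/d$ and $\sqrt{\tau d}$ equal to $(w\tau)^{1/3}$. Applying (a) to $(x,\infty)$ instead gives the bound with $\sqrt\tau$.

For (c), let $x=x_\tau(q)$. For each $t\le x$, apply (3) with $I=(t,\infty)$ and $j=\lceil t\rceil$. By Lemma 6(b),
$$|S_p(x)-S_q(x)|\le O(y^2)\int_0^{\ln(e/\tau)}\Big(\sqrt{\tau(2+t)}\,2^{-t/2}+\tau(2+t)\Big)dt=O(y^2\sqrt\tau).$$
The left side is also at most $w$, and $\min(w,\sqrt\tau)\le(w\tau)^{1/3}$. So it is $O(\mathcal E)$.

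By Lemma 6(b), part (b) applies at $x$. Therefore
$$V_p\le c_p(x)\le c_q(x)+O(\mathcal E)\le V_q+O(\mathcal E).$$
Exchanging $p$ and $q$ gives $V_q\le V_p+O(\mathcal E)$, and both claims follow. ∎

Let $G=\min\{(\varepsilon\tau)^{1/3},\sqrt\tau\}$. Define $B=\gamma+\tau+G$ when $Y=1$, and $B=Y^2(\gamma+\sqrt\tau)$ when $Y>1$. By Lemma 9 and (1),
$$\mathbb E[B\,\mathbf 1_{Y>1}]=O(\gamma). \tag{4}$$

**Lemma 11.** *Let $\tau\le1$. Then $\mathrm{diff}(X_2)=O(B)$. Whenever the algorithm returns $X_1$, we have $\mathrm{diff}(X_1)\le\Delta+O(B)$.*

*Proof.* We always have $\rho(p,\tilde p)\le20Y$. If $Y=1$, then $W(\tilde p,\hat p)\le\varepsilon$ and so $W(p,\tilde p)\le2\varepsilon$. Hence Lemma 10 applies to $p$ and $\tilde p$ with $\mathcal E=O(B)$. Its part (c) gives the first claim.

Suppose $X_1$ is returned, so that $\gamma\le\tau$ and $W(\tilde p,\hat p)\le\tau^2$. Put $x=x_0+\tau$. By Lemma 6(a), for every $d>0$,
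$$Q_{\tilde p}(x)\le Q_{\hat p}(x_0)+\tau,\qquad Q_{\tilde p}(x+d)\ge Q_{\hat p}(x_0+d+2\tau)-\tau .$$
With Lemma 6(b), these give $\tilde p((x,x+d])\le d+5\tau$. Lemma 10(b) then yields $Q_p(x)\le Q_{\hat p}(x_0)+O(B)$.

Next, $\bar p((X_1,x])\le k(\tau)/n\le81\tau$. Lemma 10(a) with $q=\bar p$ gives $p((X_1,x])=O(B)$. Therefore
$$c_p(X_1)\le S_{\hat p}(x_0)+\Delta+\tau+Q_{\hat p}(x_0)+O(B)\le V_{\hat p}+\Delta+O(B).$$
Finally, Lemmas 6(c) and 10(c) give $V_{\hat p}\le V_{\tilde p}+3\tau\le V_p+O(B)$. ∎

*Proof of Theorem 1.* We show that the expected loss is $O(\gamma+\phi_1+\phi_2+\phi_3)$. If $\tau>1$, then $X_2=0$ and $\mathrm{diff}(X_2)\le1$.

**Case 1: $\gamma\le\theta$ and $\varepsilon\le\theta^2$.** Here $\phi_2=\sqrt\varepsilon$, so Lemma 7 covers the outcomes in which $X_1$ is returned.

We also have $\mathbb E[\mathrm{diff}(X_2)\mathbf 1_{Y>1}]=O(\gamma)$. For $\tau\le1$ this follows from Lemma 11 and (4), and for $\tau>1$ from Lemma 9 and (1).

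If $Y=1$, the distance test passes, and $\mathrm{diff}(X_2)=O(\theta)$ because $G\le\tau$. So $X_2$ is returned only if the rent test fails. By Lemma 8, (1) and $\theta\le\sqrt\tau\le\kappa$, this contributes $O(\theta)(e^{-\Lambda}+\varepsilon/\kappa)=O(\gamma+\varepsilon)$, and $\varepsilon\le\phi_2$.

**Case 2: Case 1 does not hold and $\tau\le1$.** By Lemma 11, Lemma 8 and (4), the loss is $O(\gamma+\tau+G+\phi_2+\phi_3)$. If $\varepsilon>\tau^2$, then $\tau\le G=\phi_2$. Otherwise $G\le\tau<\gamma$.

**Case 3: Case 1 does not hold and $\tau>1$.** Then $\varepsilon>1$, so $\phi_3>1$. We have $\mathrm{diff}(X_2)\le1$ and $c_p(X_1)\le S_{\hat p}(x_0)+\Delta+D+1\le\Delta+3$. By Lemma 8, the loss is $O(\phi_2+\phi_3)$. ∎

## 4 Consistency vs. loss tradeoff

This section proves Theorem 2. Fix an algorithm with output threshold $X$ and rescaled loss curve $g(\varepsilon)=f(b\varepsilon)/b$. Assume $g(0)\le\gamma$ and $\varepsilon\ge1/b$.

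We give one construction for each $\phi_i$. In each, consistency forces the algorithm to avoid some set of thresholds when the samples come from $\hat p$. We then find a truth $p$ under which those thresholds are needed, but whose samples are not convincing enough. The prediction is always $\hat p$, and $\Pr_q$ means that the samples come from $q$.

**Lemma 12.** *Let $\mathcal K$ be a set of thresholds with $\Pr_{\hat p}[X\in\mathcal K]\le1/y$, where $y\ge16$. If $n\,\mathrm{KL}(p\|\hat p)\le\frac14\ln y$ or $n\,\mathrm{TV}(p,\hat p)\le\frac14$, then $\Pr_p[X\in\mathcal K]\le\frac12$.*

*Proof.* Let $\beta=\Pr_p[X\in\mathcal K]$. The data processing inequality gives $n\,\mathrm{KL}(p\|\hat p)\ge\beta\ln y-\ln2$. Coupling the samples gives $\beta\le1/y+n\,\mathrm{TV}(p,\hat p)$. ∎

In the first construction, many buying times are equally and slightly suboptimal. The truth makes one of them optimal.

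**Lemma 13.** $\gamma+g(\varepsilon)\ge\min(1,\phi_2)/800$.

*Proof.* Put $\phi=\min(1,\phi_2)$ and $m=\phi/25$. We may assume $m\ge32\gamma$. Let $d$ be the largest multiple of $1/b$ that is at most $\min(\varepsilon/\phi,1/2)$. This minimum is at least $1/b$, and $\phi^2\le\varepsilon$, so
$$d\ge\tfrac12\min(\varepsilon/\phi,1/2)\ge\phi/4\ge4m .$$

Let $J=\lfloor1/d\rfloor$. The prediction is supported on $d,2d,\dots,(J+1)d$ and $(J+1)d+1$, with
$$Q_{\hat p}(jd)=(1-d+m/2)(1-d)^{j-1}\qquad(1\le j\le J+1).$$
Each of the first $J+1$ atoms has mass at least $d/4$, because $(1-d)^{1/d}\ge1/4$.

We have $c_{\hat p}(0)=1$ and $c_{\hat p}(d)=1+m/2$. Moving the threshold from one support point to the next adds exactly as much rent as it saves in purchases. Hence $c_{\hat p}=1+m/2$ at every support point, and $c_{\hat p}(x)\ge1+m/2$ for all $x\ge d$.

Consistency gives $\Pr_{\hat p}[X\ge d]\le2\gamma/m$. As $J\ge1/(2d)$, some $j\in[J]$ has
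$$\Pr_{\hat p}[X\in\mathcal K]\le\frac1y,\qquad\text{where}\quad\mathcal K=[jd,(j+1)d),\quad y=\frac m{4\gamma d}\ge16 .$$

Obtain $p$ by moving mass $m$ from $(j+1)d$ to $jd$. Then $W(\hat p,p)=md\le\varepsilon$ and $c_p(jd)=1-m/2$. Costs to the left of $\mathcal K$ are unchanged, and costs to its right drop by $md\le m/2$. So every threshold outside $\mathcal K$ costs at least $1$ and loses at least $m/2$.

Put $u=nm^2/d$. Bounding KL by the $\chi^2$ divergence gives $n\,\mathrm{KL}(p\|\hat p)\le8u$. Since $\phi^3\le\varepsilon\tau$ and $\phi^2\le\tau$,
$$u\le\frac n{625}\max\Big(\frac{2\phi^3}\varepsilon,\,4\phi^2\Big)\le\frac\Lambda{128}.$$

We claim that $\ln y\ge32u$. This is clear if $u\le1/16$. Otherwise $y^2\ge u/(8n\gamma^2)\ge1/(128n\gamma^2)$. Then $e^\Lambda\le e+128y^2\le y^4$, so $\ln y\ge\Lambda/4\ge32u$.

By Lemma 12, the algorithm misses $\mathcal K$ under $p$ with probability at least $1/2$. Thus $g(\varepsilon)\ge m/4$. ∎

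In the second construction, some mass arrives just after the predicted buying time.

**Lemma 14.** $\gamma+g(\varepsilon)=\Omega(\phi_1)$.

*Proof.* We always have $\phi_1\le\min(1,\tau)$. If also $\phi_1\le256\sqrt\varepsilon$, then $\phi_1\le256\min(1,\phi_2)$ and Lemma 13 applies. So assume $\phi_1>256\sqrt\varepsilon$.

Put $m=\phi_1/128$, and let $d$ be the largest multiple of $1/b$ that is at most $\varepsilon/m$. Using $\phi_1\le\varepsilon/\gamma$,
$$64\gamma\le\frac{\varepsilon}{2m}\le d\le\frac\varepsilon m\le\frac m4 .$$

Consider the distribution with masses $\frac12-r,\ r,\ \frac12$ at $d,\ 2d,\ 3$. Its costs are
$$c(0)=1,\quad c(d)=d+\tfrac12+r,\quad c(2d)=d+\tfrac12+d\big(\tfrac12+r\big),\quad c(3)\ge\tfrac32 .$$
Let $\hat p$ have $r=d/4$ and let $p$ have $r=d/4+m$. Then $W(\hat p,p)=md\le\varepsilon$.

Let $\mathcal K=[2d,\infty)$. Under $\hat p$, every threshold in $\mathcal K$ loses at least $d/4$. So $\Pr_{\hat p}[X\in\mathcal K]\le1/y$ with $y=d/(4\gamma)\ge16$. Under $p$, every threshold outside $\mathcal K$ loses at least $m/2$. It remains to check a hypothesis of Lemma 12, which then gives $g(\varepsilon)\ge m/4$.

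If $nm\le1/4$, the total variation hypothesis holds. Otherwise put $\ell=\ln(e+\sigma^2/\varepsilon)$. The definition of $\phi_1$ gives $nm\ell\le\Gamma/128$, and hence $\ell\le\Gamma/32$. Also $16m/d\le32m^2/\varepsilon\le\sigma^2/\varepsilon$. Therefore
$$n\,\mathrm{KL}(p\|\hat p)\le n\Big(m+\frac d4\Big)\ln\Big(1+\frac{4m}d\Big)\le2nm\ell\le\frac\Gamma{64},$$
and
$$y=\frac d{16m}\cdot\frac{4m}\gamma\ge\frac{e^{-\ell}}{n\gamma}.$$
The second bound gives $e^\Gamma\le e+ye^\ell\le y^2e^\ell$, so $\ln y\ge\Gamma/4$. The KL hypothesis follows. ∎

The third construction adapts the geometric prediction of [6, Theorem 6]. We put the truth on the last atom of the prediction, so that the samples cannot rule the prediction out.

**Lemma 15.** $\gamma+g(\varepsilon)=\Omega(\phi_3)$.

*Proof.* Since $\min(1,\phi_3)\le\phi_2$, Lemma 13 covers the case $\phi_3\le32$. Otherwise $\Lambda>32$, and we put $h=\lfloor\phi_3/16\rfloor\ge2$.

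Under $\hat p$, the season ends after each day with probability $1/b$, and it ends for certain at time $h$ (day $hb$). Let $\pi=(1-1/b)^{hb}\ge4^{-h}$. Every threshold below $h$ costs at least $1$, and never buying costs $1-\pi$. So $\Pr_{\hat p}[X<h]\le\gamma/\pi$.

Let $p$ be the point mass at $h$, so that $W(\hat p,p)\le h\le\varepsilon$. Under $\hat p$, all $n$ samples equal $h$ with probability at least $\pi^n$. Using $nh\le\Lambda/16$ and $e^\Lambda\le4/\gamma^2$,
$$\Pr_p[X<h]\le\gamma\pi^{-(n+1)}\le\gamma e^{3nh}\le2e^{-\Lambda/2+3\Lambda/16}\le\tfrac12 .$$
When $X\ge h$, the algorithm pays $h$ while $V_p=1$. Thus $g(\varepsilon)\ge(h-1)/2=\Omega(\phi_3)$. ∎

*Proof of Theorem 2.* If $\phi_2>1$, then $\varepsilon>1$ and $\tau>1$, so $\phi_2\le\phi_3$. Hence $\phi_2\le\min(1,\phi_2)+\phi_3$ in all cases. Adding Lemmas 13, 14 and 15 and multiplying by $b$ proves the theorem. ∎

## A Concentration of the empirical distribution

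We use two classical inequalities.

- If $H$ is binomial with parameters $n$ and $r$, then $\Pr[|\sqrt{H/n}-\sqrt r|>z]\le2e^{-nz^2}$ [13].
- The empirical distribution function of $m$ independent samples is uniformly within $\xi$ of the true one, except with probability at most $2e^{-2m\xi^2}$ [11].

*Proof of Lemma 9.* Generate the samples by applying the quantile function of $p$ to uniform variables on $[0,1]$. Preimages of intervals are intervals, so it suffices to treat the case where $p$ is uniform on $[0,1]$.

Fix $y\ge1$ and $j\ge0$, and let $z=y\sqrt{2(\Lambda+j)/n}$. There are at most $4^j$ closed intervals $L\subseteq[0,1]$ of positive length whose endpoints are multiples of $2^{-j}$. For each such $L$, except with probability at most $4e^{-nz^2}$,
$$\big|\sqrt{\bar p(L)}-\sqrt{|L|}\big|\le z\qquad\text{and}\qquad\Big|\bar p(I)-\frac{|I|}{|L|}\bar p(L)\Big|\le2z\sqrt{\bar p(L)}\ \text{ for all intervals }I\subseteq L .$$
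For the second bound, condition on the number $m$ of samples in $L$ and take $\xi=z\sqrt{n/m}$. The case $m=0$ is trivial.

Suppose these bounds hold for every $L$. Given an interval $I$, put $\alpha=\sqrt{|I|+2^{-j}}$ and $\beta=\sqrt{\bar p(I)+2^{-j}}$. Choose $L\supseteq I$ with $|L|\le2\alpha^2$. Then
$$|\alpha^2-\beta^2|\le4z\sqrt{|L|}+3z^2\le6z\alpha+3z^2 .$$
If $|\alpha-\beta|>7z$, the left side would exceed $7z(\alpha+\beta)\ge6z\alpha+7z^2$. So $|\alpha-\beta|\le7z\le10y\sqrt{(\Lambda+j)/n}$.

A union bound over $j$ gives
$$\Pr[Y>y]\le\sum_{j\ge0}4^{j+1}e^{-2y^2(\Lambda+j)}\le9e^{-2y^2\Lambda}.$$
Hence $\mathbb E[Y^2\mathbf 1_{Y>1}]=\Pr[Y>1]+\int_1^\infty\Pr[Y^2>v]\,dv\le14e^{-2\Lambda}$. ∎

## B Technical proofs of the corollaries

Put $z=1/(n\varepsilon^2)$, $\lambda=\ln(e+z)$ and
$$\mu=M(\eta)/b=\min\{\sqrt\varepsilon,\ (\varepsilon\lambda/n)^{1/3},\ n^{-1/2}\}.$$
Comparing term by term,
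$$\mu\ge\min(\varepsilon,n^{-1/2})\qquad\text{and}\qquad\mu\ge\min(\sqrt\varepsilon,1/n). \tag{5}$$

### Proof of Corollary 3

For the upper bound, use Theorem 1 with $\gamma=\mu$. We check that each $\phi_i$ is $O(\mu)$.

- By (5), $\Lambda\le2\lambda$. If $\mu=n^{-1/2}$, then $\Lambda\le2$. So $\phi_2=O(\mu)$ whichever term attains $\mu$.
- By (5), either $\varepsilon\le\mu$, or $\mu=n^{-1/2}$ and $\tau\le2/n$. So $\phi_3\le2\mu$.
- By (5), either $\mu=\sqrt\varepsilon$ and $\phi_1\le\varepsilon/\gamma=\mu$, or $\mu\ge1/n$ and $\phi_1\le\sigma\le2/n\le2\mu$.

For the lower bound, any $\gamma\le\mu$ satisfies $1/(n\gamma^2)\ge(z/\lambda^2)^{1/3}$. Hence $\Lambda=\Omega(\lambda)$ and $\phi_2=\Omega(\mu)$, uniformly in such $\gamma$. If $g(\varepsilon)\le a\mu$ with $0<a\le1$, then also $g(0)\le a\mu$. Theorem 2 with $\gamma=a\mu$ gives $2a\mu=\Omega(\mu)$, so $a=\Omega(1)$. ∎

### Proof of Corollary 4

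Since $\phi_1\le\tau$ and $\gamma\le n^{-1/2}\le\sqrt\tau$, we have $\Phi_C(\eta)=\Theta(b\kappa)$ for all large $\eta$. By Corollary 3, every algorithm has $f(\infty)=\Omega(b/\sqrt n)=\Omega(C)$. Theorem 2 then gives $f(\infty)=\Omega(b\kappa)$.

For the upper bound, apply Theorem 1 with a small constant multiple of $C$. The consistency is then at most $C$, and $\Lambda$ changes by only a constant factor. ∎

### Proof of Corollary 5

Let $\Pi=\max\{1,(\sqrt b/n)^{1/3}\}$.

For the upper bound, take $\gamma=1/(n\Pi^2)$. Then $\Gamma=\ln(e+\Pi^2)=O(\Pi)$ and $\Lambda=\ln(e+n\Pi^4)=O(\log b)$. For $\varepsilon\ge1/b$, (5) gives
$$\gamma\le\Pi\min(b^{-1/2},1/n)\le\Pi\mu,\qquad\phi_2\le\sqrt\Lambda\,\mu,\qquad\phi_3\le(1+\Lambda/\sqrt n)\mu=O(\Pi\mu).$$

We also have $\phi_1\le\sigma=O(\Pi/n)$. By (5), it remains to show that $\phi_1\le\Pi\sqrt\varepsilon$. If $\sqrt\varepsilon\le\Pi\gamma$, this follows from $\phi_1\le\varepsilon/\gamma$. Otherwise $v=\sigma/\sqrt\varepsilon$ is at most $\Gamma\Pi$. The function $v/\ln(e+v^2)$ is increasing, so
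$$\frac{\phi_1}{\sqrt\varepsilon}\le\frac{\Gamma\Pi}{\ln(e+\Gamma^2\Pi^2)}\le\Pi .$$

For the lower bound, suppose $f(\eta)\le R\,M(\eta)$ for all $\eta\ge1$. Corollary 3 gives $R=\Omega(1)$, so we may assume that $R\ge1$ and that $b$ is large.

We first show $R=\Omega(\sqrt{\log b})$. Assume $R\le\sqrt{\ln b}$. Then $g(0)\le g(1/b)\le\gamma$ for
$$\gamma=R\Big(\frac{\ln(e+b^2)}{nb}\Big)^{1/3}.$$
Since $n\le b$, we have $n\gamma^2\le b^{-1/4}$ for large $b$. Corollary 4 gives $g(\infty)=\Omega(\sqrt{(\log b)/n})$. As $g(\infty)\le R/\sqrt n$, the claim follows.

We next show $R^3=\Omega(\sqrt b/n)$. Assume $R^3\le\sqrt b/n$. Take $\gamma=R/\sqrt b$, so that $g(0)\le g(1/b)\le\gamma\le1/n$. Take $\varepsilon=\gamma/n$, which is at least $\max(1/b,\gamma^2)$. By (2), $\phi_1\ge1/(4n)$. Theorem 2 now gives
$$\Omega(1/n)\le\gamma+g(\varepsilon)\le2R\sqrt\varepsilon=\frac{2R^{3/2}}{b^{1/4}\sqrt n},$$
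which rearranges to the claim. ∎
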